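# Exact Featurization without Positional Encoding: Attention Needs Every Prime

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU attention can build polynomial and spline features in-context with no error. Known constructions rely on positional encoding, although regression examples have no order. We determine what the encoding is worth in terms of the weights. Suppose the largest group of tokens sharing an encoding has size $s$. Then a transformer with weights in a ring $\Lambda\subseteq\mathbb R$ can square its inputs if and only if every prime $p\le s$ is invertible in $\Lambda$. The same condition characterizes the exact representation of all equivariant maps built from sums, products and ReLU. In particular, without positional encoding, no transformer with floating-point weights can square three inputs exactly, whatever its depth and width. With rational weights and $n$ unordered examples, monomial features, higher-degree spline features and the polynomial regression predictor each need $\Theta(n)$ bits of weights. With the sinusoidal encoding, squaring takes $O(\log n)$ bits.

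## 1 Introduction

Transformers can solve a regression problem from examples placed in the prompt, an ability called *in-context learning* (ICL) [1]. One explanation is that early layers compute features of each example and later layers fit a linear model to them [2, 3].

Hsu, Shen, Liao and Lai [4] showed that attention can carry out the first stage *exactly*. Their ReLU transformers write the Vandermonde or B-spline matrix of the prompt into the residual stream. They use the Interaction Lemma of Havrilla and Liao [5], which addresses individual tokens through a sinusoidal positional encoding.

The examples in a prompt are exchangeable, so their positions say nothing about the regression function. This suggests a question: *if positions are removed or coarsened, what must the weights supply in their place?* The answer is arithmetic. The weights must provide the reciprocal of every prime up to the number of indistinguishable tokens.

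Our contributions are as follows.

1. For every positional encoding, we characterize the rings of weights that permit exact featurization. They are also the rings that permit exact universality (Theorem 1).
2. We show that for $\ell$ tokens and $q$ distinct position codes, every spline feature that is not piecewise linear costs $\Theta(\lceil \ell/q\rceil)$ bits of weights (Theorem 2). The lower bound holds at every depth and width. The upper bound uses constant width.
3. We classify all polynomial statistics of an unordered prompt. Those involving only first and second moments cost $O(\log n)$ bits, and all others cost $\Theta(n)$ (Theorem 3). The second group contains the predictor of [4] for every degree $d\ge2$.

### 1.1 Related Works

Besides [4], the closest work is that of Lai, Lim and Liu [6]. They represent every function built from sums, products and maxima by a ReLU transformer with real weights and position-dependent biases. Theorem 1 determines when this survives the removal of positions and a restriction on the weights. Yun et al. [7] prove universality without positions, but only in the approximate sense.

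Divisibility arguments for exact representation were used by Haase, Hertrich and Loho [8] and by Averkov, Hojny and Merkert [9], and they suggested our approach. They show that feedforward networks with integer or decimal weights need logarithmic depth to compute a maximum, whereas two hidden layers suffice with unrestricted weights [10]. In our setting no depth compensates for a missing prime.

Repeated points are a known obstacle to injective piecewise linear pooling [11, 12]. Sum aggregation is also known not to express means or maxima uniformly over input sizes [13]. Our impossibility result already holds at a single length. Park, Park and Hwang [14] study transformers in rounded arithmetic. Here only the weights are restricted, and arithmetic is exact.

The condition in Theorem 1 parallels the classical fact that Newton's identities require division by $1,\dots,s$. Our universality proof uses sorted projections, as in Balan, Haghani and Singh [15], and McShane's extension formula [16].

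**Notation.** We write $\sigma(t)=\max(t,0)$. Rings contain $1$, and $\mathbb Z_{(p)}$ is the ring of rationals whose denominator is prime to $p$. We put $\vartheta(s)=\sum_{p\le s}\ln p$, the sum being over primes. The prime number theorem states that $\vartheta(s)=(1+o(1))s$.

## 2 Problem Setup

### 2.1 In-Context Regression

A prompt consists of examples $\mathbf z_i=(x_i,y_i)\in[-1,1]^2$ for $1\le i\le n$ and a query token $(x,0)$. Let $\mathbf v(x)=(1,x,\dots,x^d)^T$, and let $\Sigma$ be its uncentered covariance under the input distribution, assumed positive definite. The network of [4] computes each $\mathbf v(x_i)$ and then outputs

$$
G_d=\frac1n\sum_{i=1}^n y_i\,\mathbf v(x_i)^T\Sigma^{-1}\mathbf v(x). \tag{1}
$$

More generally, we consider inputs $Z=(\mathbf z_1,\dots,\mathbf z_\ell)$ with $\mathbf z_i\in[-1,1]^m$. The first coordinate of $\mathbf z_i$ is denoted $x_i$.

### 2.2 Transformer Architecture

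We use the blocks of [4] with an arbitrary positional encoding.

**Definition 1 (Transformer).** Given an encoding $\pi=(\pi_1,\dots,\pi_\ell)$, the initial column $\mathbf h_i$ consists of $\mathbf z_i$, $\pi_i$, the constant $1$ and any number of zeros. A head with matrices $Q,K,V$ returns, in column $i$,

$$
\sum_{j=1}^{\ell}V\mathbf h_j\,\sigma\big(\langle K\mathbf h_j,Q\mathbf h_i\rangle\big).
$$

A block adds a sum of heads to its input, and then adds the output of a columnwise ReLU feedforward network (FFN). A transformer is a finite composition of blocks. It *computes* $F=(F_1,\dots,F_\ell)$ if a designated output row equals $F(Z)$ for every $Z$. Scalar predictions are read from the query column.

Weights include biases. A linear attention head is a difference of two ReLU heads, so it is covered. Normalizing constants are absorbed into $V$.

**Definition 2 (Collision Number).** A *class* is a maximal set of tokens with the same encoding. The *collision number* $s$ is the largest class size. A map is *$\pi$-equivariant* if it commutes with all permutations that preserve each class.

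The sinusoidal encoding of [4] has $s=1$. An *unordered prompt* has $\pi_i=0$ on the examples and $\pi_{n+1}=1$ on the query, so $s=n$.

**Definition 3 (ReLU-Polynomial Maps).** A map is *ReLU-polynomial over $\Lambda$* if each coordinate is built from the input coordinates and constants in $\Lambda$ by finitely many additions, multiplications and applications of $\sigma$.

Every transformer whose weights and encoding lie in $\Lambda$ computes such a map.

**Definition 4 (Bit Size).** For a transformer with rational weights, the *bit size* is the sum of $1+\log_2(1+|a|)+\log_2 b$ over all its weights $a/b$ in lowest terms, zeros included.

## 3 In-Context Squaring

### 3.1 Squaring with Positions

Let $\mathcal I_i=(\cos\frac{i\pi}{2\ell},\sin\frac{i\pi}{2\ell})$. For $i\ne j$ we have $1-\langle\mathcal I_i,\mathcal I_j\rangle\ge 1/(2\ell^2)$. The masking idea of [5] therefore gives

$$
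\sum_j\sigma\big(x_ix_j+2\ell^2(\langle\mathcal I_i,\mathcal I_j\rangle-1)\big)=x_i^2 .
$$

This is a single head of bit size $O(\log\ell)$. It works because each token can attend to itself alone.

### 3.2 Squaring without Positions

Consider one class, of size $N\le s$. For the analysis only, label its tokens so that $x_1\le\dots\le x_N$. For a row $\mathbf u$, put $u_0=0$ and define its *gaps* by $\Delta_k\mathbf u=u_{k+1}-u_k$ for $0\le k<N$. Write $g_k=\Delta_k\mathbf x$.

**Attention acts diagonally on gaps.** Define

$$
(T\mathbf u)_i=\sum_{1\le j<i}(u_i-u_j),\qquad S\mathbf u=\sum_{j=1}^N u_j .
$$

Then

$$
\Delta_k(T\mathbf u)=k\,\Delta_k\mathbf u,\qquad S\mathbf u=\sum_{k=0}^{N-1}(N-k)\,\Delta_k\mathbf u. \tag{2}
$$

If $\mathbf u$ is nondecreasing, then $(T\mathbf u)_i=\sum_j\sigma(u_i-u_j)$. This is one head, and it does not use the labels.

**Three sweeps.** In each sweep below, $t$ runs from $1$ to $s$ and both rows are updated simultaneously.

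1. Start from $(\mathbf u,\mathbf a)=(\mathbf x,0)$ and update
$$\mathbf a\leftarrow\mathbf a+\tfrac1t\mathbf u,\qquad \mathbf u\leftarrow\mathbf u-\tfrac1t(N-T)\mathbf u .$$
2. Start from $(\mathbf u,\mathbf b)=(\mathbf a,0)$ and update
$$\mathbf b\leftarrow(t-1-T)\mathbf b+S\big(\tfrac2t(T+1)\mathbf u-\mathbf u\big)\,\mathbf x,\qquad \mathbf u\leftarrow(t-1-T)\mathbf u .$$
3. Start from $(\mathbf u,\mathbf w)=(\mathbf b,0)$ and update
$$\mathbf w\leftarrow\mathbf w+\mathbf u,\qquad \mathbf u\leftarrow\tfrac{s+t-1}{t^2}(t-1-T)\mathbf u .$$

**Lemma 1 (Squaring Identity).** *For every $N\le s$ and every input, ties included,*

$$
S\mathbf a=\max_j x_j,\qquad x_i^2=2(S\mathbf a)\,x_i-\frac{w_i}{(s-1)!}.
$$

The proof is in Appendix A.1. For example, $s=3$ and $\mathbf x=(0,1,3)$ give $\mathbf a=(0,\frac12,\frac52)$ and $\mathbf w=(0,10,18)$, so the formula returns $(0,1,9)$.

The sweeps divide by every integer up to $s$. We next show that no other construction can avoid any of the primes involved.

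## 4 The Weights Needed for Exact Featurization

### 4.1 Characterization

**Theorem 1 (Admissible Weights).** *Let $\pi$ have collision number $s$, and let $\Lambda\subseteq\mathbb R$ be a ring containing its entries. The following are equivalent.*

1. *Every prime $p\le s$ is invertible in $\Lambda$.*
2. *Some transformer with encoding $\pi$ and weights in $\Lambda$ computes $(x_1^2,\dots,x_\ell^2)$.*
3. *Every $\pi$-equivariant ReLU-polynomial map over $\Lambda$ is computed by such a transformer.*

**Remark 1.** Binary floating-point numbers of every precision lie in $\mathbb Z[1/2]$. With such weights and encodings, exact squaring is impossible as soon as three tokens share an encoding. By continuity, the inputs on which a given network fails contain an open set, so excluding ties does not help.

**Remark 2.** A fixed network with arbitrary real weights and no encoding fails at every sufficiently large length. To see this, let $\Lambda$ be the ring generated by its weights. By Zariski's lemma, $\Lambda\otimes\mathbb Q$ maps to a number field. The image of $\Lambda$ lies in $\mathcal O[1/M]$ for some positive integer $M$, where $\mathcal O$ is the ring of integers of that field. No prime $p\nmid M$ is invertible there, so none is invertible in $\Lambda$.

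### 4.2 Proof Sketch of Theorem 1

**Obstruction.** If $p$ tokens are identical, their contribution to each attention sum carries a factor $p$. Only the key and the value come from these tokens, so each such factor buys at most two degrees in their common input.

To make this precise, fix a prime $p$, variables $\mathbf z$ and further variables $\boldsymbol\omega$. Define two subsets of $\Lambda[\mathbf z,\boldsymbol\omega]$:

- $\mathcal P_{\rm in}$ consists of the polynomials in which every monomial of $\mathbf z$-degree $e$ has coefficient in $p^{\lfloor e/2\rfloor}\Lambda$.
- $\mathcal P_{\rm out}$ is defined in the same way with $p^{\lceil e/2\rceil}\Lambda$.

**Lemma 2 (Divisibility).** *Consider a transformer with weights and encoding in $\Lambda$. Choose $p$ tokens from one class and give them the same input, with entries in $\mathcal P_{\rm in}$. Give the other tokens inputs with entries in $\mathcal P_{\rm out}$.*

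*Then every nonempty open set of values $(\mathbf z,\boldsymbol\omega)$ has a nonempty open subset on which each output entry is a polynomial. This polynomial lies in $\mathcal P_{\rm in}$ for the chosen tokens and in $\mathcal P_{\rm out}$ for the others.*

For (2)⇒(1), give the chosen tokens the input $\mathbf z$, and let $\boldsymbol\omega$ list the other inputs. The output at a chosen token is a monomial of $\mathbf z$-degree two with coefficient $1$. Polynomials that agree on an open set are equal, so $1\in p\Lambda$.

**Construction.** The sweeps of Section 3.2 can be implemented with a constant number of bits per step.

**Lemma 3 (Multiplication).** *Let $\pi_i=(c_i,c_i^2)$ with $c_i\in\mathbb Z$. Suppose the class sizes are at most $s$ and take $\nu$ distinct values. For two rows bounded by a constant $R$, their entrywise product can be computed by $O_R(s)$ blocks with $O(1)$ heads each and $O(1)$ additional rows. The weights lie in $\mathbb Z[1/s!]$. If the number of rows is bounded, the bit size is $O_R(s+\nu\log(s+1))$. The same holds for the classwise maximum of a row.*

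For (1)⇒(3), we sort finitely many projections of each class and send the sorted lists to every token. Each token then reconstructs the input up to permutation and evaluates the target map using Lemma 3. The implication (3)⇒(2) is immediate. Full proofs are in Appendices A and B.

## 5 Splines and Beyond

### 5.1 The Bit Size of a Feature

Let $\varphi:[-1,1]\to\mathbb R$ be continuous and piecewise polynomial, with finitely many rational knots and rational coefficients. Let $B_\varphi(\ell,q)$ be the least bit size of a transformer computing $(\varphi(x_1),\dots,\varphi(x_\ell))$. Here the encoding may be any sequence of integer vectors with at most $q\le\ell$ distinct values.

**Theorem 2 (Bit Size of Featurization).** *If $\varphi$ is piecewise linear, then $B_\varphi(\ell,q)=O(1)$. Otherwise, with $s=\lceil\ell/q\rceil$,*

$$
\frac{\vartheta(s)}{\ln2}-O(1)\;\le\;B_\varphi(\ell,q)\;\le\;O(s).
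$$

*Thus $B_\varphi(\ell,q)=\Theta(\lceil\ell/q\rceil)$, with constants depending only on $\varphi$.*

Up to these constants, each bit of positional information halves the size of the featurizer. Among the features of [4], linear B-splines are inexpensive without positions. Monomials and B-splines of degree at least two cost $\Theta(n)$ bits.

**Remark 3.** The lower bound only uses the least common denominator of the weights. It is therefore unaffected by sparsity, weight sharing or looping. If all denominators have $O(\log n)$ bits, then $\Omega(n/\log n)$ distinct weights are needed at any depth.

### 5.2 The Bit Size of a Prediction

A network might produce (1) without ever forming the features. We show that this saves nothing. For $\gamma\in\mathbb Z_{\ge0}^2\setminus\{0\}$, define the moment $m_\gamma=\frac1n\sum_{i\le n}x_i^{\gamma_1}y_i^{\gamma_2}$. Its *order* is $|\gamma|=\gamma_1+\gamma_2$.

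**Theorem 3 (Bit Size of Prediction).** *On unordered prompts with $n$ examples, the least bit size of an exact transformer is as follows.*

1. *Let $P$ be a fixed rational polynomial in $x$ and finitely many moments. Its cost is $O(\log n)$ if it involves only moments of order at most two, and $\Theta(n)$ otherwise.*
2. *For fixed rational $\Sigma$, the predictor $G_d$ costs $O(\log n)$ if $d\le1$ and $\Theta(n)$ if $d\ge2$. The lower bound holds even if exactness is required only on prompts generated by $f(t)=at$ with $|a|<1$.*
3. *The maximum $\max_{i\le n}x_i$ costs $\Theta(n)$. It cannot be computed with binary floating-point weights when $n\ge3$.*

The proofs of Theorems 2 and 3 are in Appendix C.

## 6 Conclusion

In exact featurization, positional encoding spares the network from dividing by the multiplicities of repeated tokens. Without it, every prime that can occur as a multiplicity must be inverted, and the optimal bit size is linear in the context length.

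These results concern exact representation by unmasked ReLU attention. They do not give lower bounds on statistical risk, since feedforward networks approximate squares efficiently [17]. We leave open the least *number* of weights needed when each may be an arbitrary real number.

## Appendix A: Relevant Lemmas

### A.1 Proof of Lemma 1

By (2), applying a polynomial $h(T)$ multiplies the $k$-th gap by $h(k)$.

**First sweep.** For $\mu\in\{1,\dots,s\}$, telescoping gives

$$
\mu\sum_{t=1}^s\frac1t\prod_{r=1}^{t-1}\Big(1-\frac\mu r\Big)=1-\prod_{r=1}^s\Big(1-\frac\mu r\Big)=1 .
$$

Taking $\mu=N-k$ shows that $\Delta_k\mathbf a=g_k/(N-k)$. Hence, for every polynomial $h$,

$$
S\big(h(T)\mathbf a\big)=\sum_{j=0}^{N-1}h(j)\,g_j. \tag{3}
$$

In particular, $S\mathbf a=x_N$.

**Second sweep.** For $0\le r<s$, put

$$
\alpha_r(k)=\prod_{t=r+1}^{s-1}(t-k),\qquad \beta_r(j)=\prod_{t=0}^{r-1}(t-j).
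$$

Unrolling the sweep and using (3) gives $\Delta_k\mathbf b=g_k\sum_j\kappa(k,j)g_j$, where

$$
\kappa(k,j)=\sum_{r=0}^{s-1}\alpha_r(k)\beta_r(j)\Big(\frac{2(j+1)}{r+1}-1\Big).
$$

For $0\le k,j<s$, the product $\alpha_r(k)\beta_r(j)$ vanishes unless $k\le r\le j$. In that range it equals

$$
(-1)^r\,\frac{(s-1-k)!\,j!}{(r-k)!\,(j-r)!}.
$$

For $j\ge k$, the binomial theorem and the beta integral give

$$
\sum_{e=0}^{j-k}(-1)^e\binom{j-k}{e}=\mathbf 1_{j=k},\qquad
\sum_{e=0}^{j-k}\frac{(-1)^e}{k+1+e}\binom{j-k}{e}=\frac{k!\,(j-k)!}{(j+1)!}.
$$

Substituting $r=k+e$, we obtain

$$
\kappa(k,j)=(-1)^kk!\,(s-1-k)!\,\big(2\cdot\mathbf 1_{j\ge k}-\mathbf 1_{j=k}\big).
$$

Since $\sum_{j\ge k}g_j=x_N-x_k$, it follows that

$$
\Delta_k\mathbf b=(-1)^kk!\,(s-1-k)!\;g_k\,(2x_N-x_k-x_{k+1}).
$$

**Third sweep.** By the Chu–Vandermonde identity, this sweep multiplies the $k$-th gap by

$$
\sum_{r=0}^{s-1}\binom{-s}{r}\binom kr=\binom{k-s}{k}=(-1)^k\binom{s-1}{k}.
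$$

Therefore $\Delta_k\mathbf w/(s-1)!=2x_Ng_k-(x_{k+1}^2-x_k^2)$. Summing over $0\le k<i$ gives $w_i/(s-1)!=2x_Nx_i-x_i^2$. ∎

### A.2 Proof of Lemma 2

Both $\mathcal P_{\rm in}$ and $\mathcal P_{\rm out}$ are $\Lambda$-modules containing $\Lambda$. For integers $a,b\ge0$,

$$
\lceil\tfrac a2\rceil+\lceil\tfrac b2\rceil\ge\lceil\tfrac{a+b}2\rceil,\qquad
\lceil\tfrac a2\rceil+\lfloor\tfrac b2\rfloor\ge\lfloor\tfrac{a+b}2\rfloor,\qquad
1+\lfloor\tfrac a2\rfloor+\lfloor\tfrac b2\rfloor\ge\lceil\tfrac{a+b}2\rceil .
$$

These inequalities give, respectively,

$$
\mathcal P_{\rm out}\mathcal P_{\rm out}\subseteq\mathcal P_{\rm out},\qquad
\mathcal P_{\rm out}\mathcal P_{\rm in}\subseteq\mathcal P_{\rm in},\qquad
p\,\mathcal P_{\rm in}\mathcal P_{\rm in}\subseteq\mathcal P_{\rm out}. \tag{4}
$$

Let $\mathcal P_i$ be the module claimed for column $i$. We argue by induction through the network. The claim holds for the initial columns. The $p$ chosen columns start equal and remain equal, because all layers are equivariant.

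On a nonempty open set, a polynomial either vanishes identically or has a strict constant sign on some nonempty open subset. By shrinking the set finitely many times, we may therefore assume that each ReLU encountered returns either zero or its argument throughout the set. FFNs and residual connections then preserve $\mathcal P_i$.

Now consider a head in column $i$. Each coordinate of its $j$-th summand is a $\Lambda$-linear combination of products of two entries of $\mathbf h_j$ and one entry of $\mathbf h_i$.

- If $j$ is not chosen, this coordinate lies in $\mathcal P_{\rm out}\mathcal P_{\rm out}\mathcal P_i$.
- The $p$ chosen summands are equal, so their sum lies in $p\,\mathcal P_{\rm in}\mathcal P_{\rm in}\mathcal P_i$.

By (4), both sets are contained in $\mathcal P_i$. ∎

### A.3 Proof of Lemma 3

We first square a row $\mathbf x$ bounded by $R\ge1$. Call an operation *cheap* if it takes $O(1)$ blocks of bounded width with bounded integer weights. Fixed integer combinations of rows are cheap, because $t=\sigma(t)-\sigma(-t)$. This includes erasing a row, so scratch rows can be reused.

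**Large constants.** Suppose a row has the same value $\lambda$ in every column. For any row $\mathbf u$, two heads compute

$$
\sum_j\lambda\,\big(\sigma(u_i)-\sigma(-u_i)\big)=\ell\lambda u_i .
$$

Starting from $\lambda=2$, repeat $\lambda\leftarrow\ell\lambda^2$ a total of $k$ times, and set $M=\ell\lambda\ge2^{2^k}$. We then store the rows $(Mx_i)$, $(M^2c_i)$ and $(M^2c_i^2)$. The number $k$ is chosen below.

**Restriction to a class.** The quantity $-M^2(c_i-c_j)^2$ is bilinear in the stored entries of columns $i$ and $j$, so it can be added to any score. If the original scores are at most $M^2$ in absolute value, the head then sums only over the class of $i$.

In particular, $S\mathbf u$ and the class size $N=S\mathbf 1$ are cheap. An FFN of bit size $O(\nu\log(s+1))$ computes

$$
\frac1N=\sum_{N'}\frac1{N'}\big(\sigma(N-N'+1)-2\sigma(N-N')+\sigma(N-N'-1)\big),
$$

where $N'$ runs over the class sizes. We store this row.

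If a row $\lambda$ is constant on each class, then multiplication by it is cheap, since

$$
\lambda_iu_i=\sum_{j:\,c_j=c_i}\frac1N\big(\sigma(\lambda_ju_i)-\sigma(-\lambda_ju_i)\big).
$$

**The operator $T$.** Suppose $|\Delta_j\mathbf u|\le Mg_j$ for all $j\ge1$. Then $\mathbf u+M\mathbf x$ and $M\mathbf x$ are nondecreasing within the class. Hence

$$
(T\mathbf u)_i=\sum_{j:\,c_j=c_i}\Big[\sigma\big(u_i+Mx_i-u_j-Mx_j\big)-\sigma\big(Mx_i-Mx_j\big)\Big],
$$

which is cheap.

**The constant $1/s!$.** For $r\ge2$, write $r!=\lfloor r/2\rfloor!^2\,e_r$. Here $e_r$ is an integer that divides $r!$ and is at most $r2^r$. We obtain $1/r!$ by squaring the constant row $1/\lfloor r/2\rfloor!$ and applying the weight $1/e_r$. Along the sequence $s,\lfloor s/2\rfloor,\lfloor s/4\rfloor,\dots$, these weights have $O(s)$ bits in total.

**The sweeps.** Store $s$ and the counter $t$ as constant rows. Each update in Section 3.2 is linear in its pair of running rows, and it becomes division-free when multiplied by $t^2$. The scaled update is a fixed composition of cheap operations. A full scaled sweep returns $(s!)^2$ times the intended result, and we remove this factor with the stored $1/s!$.

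Every running row has gaps of the form $\rho_jg_j$. Each operation increases $\max_j|\rho_j|$ by at most a factor $(2Rs)^{O(1)}$. Thus all the multipliers $\rho_j$, running rows and scalar factors are bounded by some $\Gamma=(2Rs)^{O(s)}$ that does not depend on $M$.

The unmasked scores are then at most $\max(\Gamma^2,\,2\Gamma+2RM)$ in absolute value. All requirements above hold once $M\ge\max(\Gamma,2R+2)$, and for this $k=O_R(\log(s+1))$ suffices.

Lemma 1 now gives the maximum and the square within the stated bounds. For $s\ge2$, products follow from $uv=\frac12\big((u+v)^2-u^2-v^2\big)$. For $s=1$, every row is constant on classes, so products are already cheap. ∎

## Appendix B: Proof of Theorem 1

It remains to prove (1)⇒(3). Assume (1), so that $\mathbb Z[1/s!]\subseteq\Lambda$. Let $F$ be $\pi$-equivariant and ReLU-polynomial over $\Lambda$.

**Columnwise computation.** Number the classes by integers $c$, and let $\pi^{(c)}$ be the encoding of class $c$. For a large integer $C$, the function $\sigma(1-C\|\pi_i-\pi^{(c)}\|_1)$ is the indicator of class $c$. An FFN over $\Lambda$ therefore computes $(c_i,c_i^2)$.

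All intermediate rows are bounded on the input cube. By Lemma 3, any ReLU-polynomial function over $\Lambda$ can consequently be applied to each column.

**Sorted projections.** The Lagrange polynomials for the nodes $0,\dots,s-1$ have coefficients in $\mathbb Z[1/s!]$. Inserting them in (3), and using the operations of Appendix A.3, gives every gap of a given row within a class. Partial sums of the gaps are the order statistics. To copy one of these to all columns, use a head whose score is the indicator of the class and whose value is scaled by $1/N$.

Let $\Theta\subset\mathbb Z^m$ consist of the coordinate vectors and the vectors $(1,t,\dots,t^{m-1})$ for $1\le t\le(m-1)s^2+1$. Let $L(Z)$ collect, for each class and each $\boldsymbol\theta\in\Theta$, the sorted list of the numbers $\langle\boldsymbol\theta,\mathbf z_j\rangle$ in that class. By the previous paragraph, we can store $L(Z)$ in every column.

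We claim that there is an $\eta>0$ such that, for all $Z,Z'$,

$$
\|L(Z')-L(Z)\|_1\ge\eta\min_\rho\|Z'-\rho Z\|_1, \tag{5}
$$

where $\rho$ ranges over the permutations preserving each class.

Any $m$ of the vectors $(1,t,\dots,t^{m-1})$ with distinct $t$ are linearly independent. By compactness, there is an $\eta>0$ such that, for each $\mathbf e\in\mathbb R^m$, at most $m-1$ of them satisfy $|\langle\boldsymbol\theta,\mathbf e\rangle|<\eta\|\mathbf e\|_1$. A class has at most $s^2$ differences $\mathbf e=\mathbf z'_a-\mathbf z_b$. Hence one $\boldsymbol\theta$ satisfies $|\langle\boldsymbol\theta,\mathbf e\rangle|\ge\eta\|\mathbf e\|_1$ for all of them. Matching the tokens in sorted order along this direction, and summing over the classes, proves (5).

**Reconstruction.** For each class and each coordinate, assign the sorted coordinate values to the positions of the class in some order. Each collection $\tau$ of such choices gives a candidate input $Z^\tau$ in the cube. There are finitely many candidates, their entries are entries of $L(Z)$, and one of them equals $Z$.

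Put $\delta_\tau=\|L(Z^\tau)-L(Z)\|_1$. We claim that, for a sufficiently large integer $C$,

$$
F_i(Z)=\min_{\tau,\,j}\Big[F_j(Z^\tau)+C\big(\delta_\tau+\|\mathbf z^\tau_j-\mathbf z_i\|_1+|c_j-c_i|\big)\Big]. \tag{6}
$$

The choice $Z^\tau=Z$, $j=i$ attains the value $F_i(Z)$. Terms with $c_j\ne c_i$ are larger when $C$ is large, because $F$ is bounded.

Suppose $c_j=c_i$, and let $C_F$ be an $\ell^1$ Lipschitz constant for the coordinates of $F$ on the cube. By (5) and equivariance, some $j'$ in the same class satisfies

$$
|F_j(Z^\tau)-F_{j'}(Z)|\le C_F\,\delta_\tau/\eta,\qquad \|\mathbf z_j^\tau-\mathbf z_{j'}\|_1\le\delta_\tau/\eta .
$$

Exchanging the tokens $i$ and $j'$ shows that $|F_{j'}(Z)-F_i(Z)|\le2C_F\|\mathbf z_{j'}-\mathbf z_i\|_1$. Altogether,

$$
|F_j(Z^\tau)-F_i(Z)|\le3C_F\,\delta_\tau/\eta+2C_F\|\mathbf z^\tau_j-\mathbf z_i\|_1 ,
$$

which proves (6).

In (6), the numbers $c_j$ are constants. Sorting a list and taking a minimum are compositions of $\sigma$ and integer linear maps. The right side is therefore a single ReLU-polynomial function over $\Lambda$ of $(\mathbf z_i,c_i,L(Z))$, and it can be evaluated columnwise. ∎

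## Appendix C: Results for Bit Size

In each lower bound, $D$ denotes the least common denominator of the weights, so the bit size is at least $\log_2D$. If $p\nmid D$, then Lemma 2 applies with $\Lambda=\mathbb Z_{(p)}$.

### C.1 Proof of Theorem 2

A piecewise linear $\varphi$ is computed by one fixed FFN. Suppose $\varphi$ is not piecewise linear.

**Lower bound.** On some open interval, $\varphi$ is a polynomial with a coefficient $b\ne0$ in some degree $e\ge2$. Any encoding with at most $q$ values has a class of size at least $s$.

Let $p\le s$ be a prime with $p\nmid D$. Give $p$ tokens of this class a common input whose first coordinate lies in that interval. Lemma 2 gives $b\in p\mathbb Z_{(p)}$. Thus every prime $p\le s$ divides either $D$ or the numerator of $b$, and $\ln D\ge\vartheta(s)-O(1)$.

**Upper bound.** Split the tokens into $q$ classes whose sizes differ by at most one, and use the encoding $(c,c^2)$. Since $\varphi$ is continuous, it is a polynomial plus a rational combination of terms $\sigma(x-t)^e$, with $t$ a knot and $e\ge1$. It therefore takes $O(1)$ applications of Lemma 3, with $\nu\le2$. ∎

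### C.2 Proof of Theorem 3

**Upper bounds.** Let $c_j\in\{0,1\}$ be the query flag. For rows $\mathbf u,\mathbf v$ bounded by $1$, two heads compute

$$
\sum_ju_j\big(\sigma(v_j-2c_j)-\sigma(-v_j-2c_j)\big)=\sum_{j\le n}u_jv_j .
$$

Together with the weight $1/n$, this gives every moment of order at most two. Replacing $2c_j$ by $C(1-c_j)$, for a sufficiently large constant $C$, multiplies two bounded entries of the query column. A fixed polynomial in $x$ and these moments therefore costs $O(\log n)$ bits.

For higher moments, first form the required monomials in each column by Lemma 3, at a cost of $O(n)$ bits. That lemma also gives the maximum, which one head copies to the query. Finally, $G_d$ is a polynomial in $x$ and moments of order at most $d+1$. This proves all the upper bounds.

**Lower bound in (1).** Suppose $P$ involves $e$ moments, and $\partial P/\partial m_\alpha\ne0$ for some $|\alpha|\ge3$. Let $p\le n-e$ be a prime that divides neither $nD$ nor any denominator of $P$.

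Give $p$ examples the common input $\mathbf z$, and let $\boldsymbol\omega$ list the other examples and $x$. Then

$$
m_\gamma=\mu_\gamma+\frac pn\,\mathbf z^\gamma ,
$$

where $\mu_\gamma$ is the contribution of the other examples. Expanding $P$, the coefficient of $\mathbf z^\alpha$ is congruent to

$$
\frac pn\,\frac{\partial P}{\partial m_\alpha}(x,\mu)\pmod{p^2\,\mathbb Z_{(p)}[\boldsymbol\omega]}.
$$

The output is read at the query, so it lies in $\mathcal P_{\rm out}$ by Lemma 2. Since $\lceil|\alpha|/2\rceil\ge2$, every coefficient of $\frac{\partial P}{\partial m_\alpha}(x,\mu)$, viewed as a polynomial in $\boldsymbol\omega$, lies in $p\mathbb Z_{(p)}$.

In this polynomial, set all but $e$ of the other examples to zero. The result $P_n^*$ does not depend on $p$. We claim it is nonzero. No nontrivial combination of the monomials $\mathbf z^\gamma$ is constant. Hence the partial derivatives of $\mathbf z\mapsto(\mathbf z^\gamma)_\gamma$, taken at all points, span $\mathbb R^e$. The map from $e$ examples to their $e$ moments therefore has full rank somewhere, so its image contains an open set. The nonzero polynomial $\partial P/\partial m_\alpha$ cannot vanish on this image for all $x$.

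Fix a nonzero coefficient of $P_n^*$. Its numerator has absolute value $n^{O(1)}$ and is divisible by every prime considered above. Consequently

$$
\ln D\ge\vartheta(n-e)-O(\log n)=(1-o(1))\,n .
$$

**Lower bound in (2).** Let $p\le n$ be a prime with $p\nmid D$. Give $p$ examples the input $(z,az)$ and the others the inputs $(x_j,ax_j)$. Count $a$, $x$ and the $x_j$ among the variables $\boldsymbol\omega$. These inputs satisfy the hypotheses of Lemma 2.

Let $b>0$ be the last diagonal entry of $\Sigma^{-1}$. In (1), the monomial $az^{d+1}x^d$ has coefficient $pb/n$. For $d\ge2$, Lemma 2 places this coefficient in $p^2\mathbb Z_{(p)}$, so $p$ divides the numerator of $b$. Hence $\ln D\ge\vartheta(n)-O(1)$.

**Lower bound in (3).** Let $p\le n$ be a prime with $p\nmid D$. Consider the open set on which $p$ equal examples have first coordinate $z$, larger than that of every other example. There the output is $z$, which does not lie in $\mathcal P_{\rm out}$. This contradicts Lemma 2.

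Every prime $p\le n$ therefore divides $D$. In particular, $\ln D\ge\vartheta(n)$, and $3\mid D$ when $n\ge3$. ∎
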